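\documentclass[aip,cha,preprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{An $n^{1/5}$ law for clustered states at the critical connectivity of Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Kuramoto model, synchronization, finite-size scaling, Diophantine approximation}

\begin{abstract}
Identical Kuramoto oscillators have no stable state but synchrony once each is linked to a fraction
$\mu_0=0.6929077\ldots$ of the others, and this constant is optimal as the number $n$ of oscillators
tends to infinity. What happens at finite $n$? For every large $n$ we construct a graph of minimum degree
$\mu_0n-n^{1/5+o(1)}$ with a strictly stable nonsynchronous state of at most 30 clusters. We prove that the
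exponent $1/5$ is optimal for clustered states, those whose phases lie close enough to a bounded number of
points. The exponent comes from number theory. A rigidity theorem shows that near the threshold every such
state must approximate one particular algebraic irrational by a ratio of two small integers, each a
difference of link counts, and Roth's theorem limits how well this can be done. The construction needs no
computer. The converse starts from the recent computer-assisted determination of the threshold.
\end{abstract}

\maketitle

\begin{quotation}
\noindent\textbf{The density of links that forces identical oscillators to synchronize is now known exactly,
but the networks that show it to be sharp are astronomically large. We ask how near the threshold a network of
given size can come while still holding a pattern. One might expect it to fall short by a few links per
oscillator, the usual price of rounding. For patterns made of a bounded number of clusters, the shortfall
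instead grows like the fifth root of the size of the network. Such a pattern needs two of its angles to stand in an
irrational ratio, while a network can set these angles only in whole-number steps.}
\end{quotation}

\section{Introduction}

A network of identical oscillators that attract one another can still be trapped in a pattern, such as a
twisted state on a ring~\cite{WSG}. Enough links remove every such trap~\cite{Taylor}. The basic extremal
problem is to find how many links each of $n$ oscillators needs.

The model is
\begin{equation}
\dot\theta_a=\sum_{b\sim a}\sin(\theta_b-\theta_a),\qquad a=1,\dots,n,
\label{eq:model}
\end{equation}
on a simple graph of minimum degree $\delta$. It is the gradient flow of
$V=\sum_{\text{links }ab}[1-\cos(\theta_a-\theta_b)]$. A \emph{stable state} is a local minimum of $V$. It is
\emph{strictly stable} if the Hessian of $V$ is positive definite apart from global rotation.

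The leading order of the answer was found in 2026. After the lower bounds of
Refs.~\onlinecite{WSG,TSS,Yoneda,Canale}, O'Keeffe~\cite{OKlower} built stable \emph{split states} with
$\delta/n$ arbitrarily close to $\mu_0=0.6929077\ldots$, an algebraic number of degree eight. After the upper
bounds of Refs.~\onlinecite{KST,LZ,OK717}, O'Keeffe~\cite{OKexact} and Huang~\cite{Huang} proved independently
that $\mu_0$ is the threshold: a graph with a stable nonsynchronous state has $\delta+1<\mu_0n$.

These results leave a margin of $o(n)$. The question at fixed $n$ has been explored for small or circulant
graphs~\cite{TSS,KST,Yoneda}, but the networks known to approach $\mu_0$ are of quite another scale. The
certified example of Ref.~\onlinecite{OKlower} uses more than $9\times10^{84}$ oscillators to come within
$3\times10^{-6}$ of the threshold. Is great size an artifact of that construction, or is there a real obstacle?

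There is an obstacle, and for states organized in clusters we find its exact exponent. Call a state
\emph{$(J,\gamma)$-clustered} if there are $J$ points on the circle such that the distance from $\theta_a$ to the
nearest of them, averaged over $a$, is at most $\gamma$. This puts no condition on the graph, and it allows
a small fraction of the oscillators to sit anywhere.

\begin{theorem}[Main result]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\eta>0$ and every sufficiently large $n$, some graph on $n$ vertices with
\[
\delta\ge\mu_0n-n^{1/5+\eta}
\]
has a strictly stable nonsynchronous state with at most $30$ distinct phases.
\item[(b)] For every $J$ there is $\gamma_J>0$ with the following property. For every $\eta>0$ and every
sufficiently large $n$, no graph on $n$ vertices with
\[
\delta\ge\mu_0n-n^{1/5-\eta}
\]
has a stable nonsynchronous $(J,\gamma_J)$-clustered state.
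\end{enumerate}
\end{theorem}

In particular, let $\delta_J(n)$ be the largest minimum degree of an $n$-vertex graph that has a stable
nonsynchronous state with at most $J$ distinct phases. For each fixed $J\ge30$,
\begin{equation}
\delta_J(n)=\mu_0n-n^{1/5+o(1)}.
\label{eq:law}
\end{equation}
So the smallest network that carries such a state within $\eps$ of the critical connectivity has
$\eps^{-5/4+o(1)}$ oscillators. Part (b) does not cover states that are not clustered; we return to
these in Sec.~\ref{sec:discussion}.

Part (b) rests on a rigidity theorem, Theorem~\ref{thm:rigid}, which describes the clustered states just below
the threshold. It also shows that their stability margin at connectivity $\mu_0-\eps$ is $O(\eps^3)$. The
cubic law that Ref.~\onlinecite{OKlower} found along one family is therefore optimal among clustered states.

\section{Macrostates and the critical square}

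This section fixes the language, which is that of Refs.~\onlinecite{OKlower,OKexact}, and states the
results that we quote.

\paragraph*{Macrostates.} A \emph{macrostate} consists of finitely many clusters $a$, with positive masses $x_a$
summing to one, phases $\varphi_a$, and symmetric link densities $P_{ab}\in[0,1]$. We write $\int$ and $\iint$
for mass-weighted sums over clusters and over ordered pairs of clusters. The macrostate is \emph{linearly stable at
degree $\mu$} if, for all $a$ and all real $f$,
\begin{gather*}
\deg_a=\sum_bx_bP_{ab}\ge\mu,\qquad \sum_bx_bP_{ab}\sin(\varphi_b-\varphi_a)=0,\\
Q(f)=\iint P_{ab}\cos(\varphi_a-\varphi_b)(f_a-f_b)^2\ge0.
\end{gather*}
A stable state on a graph gives such a macrostate with $\mu=\delta/n$: make each vertex a cluster of mass $1/n$, and
let $P$ be the adjacency matrix plus the identity.

\paragraph*{Groups and imbalances.} Put $\rho_4=\int e^{4i\varphi}$ and $D_4=1-|\rho_4|^2$. The \emph{square
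states} are those with $D_4=0$. Rotate so that $\rho_4\ge0$ and assign each cluster to a nearest corner
$j\pi/2$, with $j$ taken modulo $4$. This gives four \emph{groups} of masses $m_j$, which we call A, B, C, W for
$j=0,1,2,3$, with W the lightest. The \emph{offset} of a cluster in group $j$ is $t_a=\varphi_a-j\pi/2$. Its
link mass to group $i$ is $y_i(a)=\sum_{b\in i}x_bP_{ab}$, and its \emph{imbalance} is
\[
k_a=y_{j+1}(a)-y_{j-1}(a).
\]
On a graph, $K_a=nk_a$ is an integer.

\paragraph*{The critical constants.} Define
\begin{equation}
\begin{aligned}
G_1(\xi,w)&=(1+\xi)^2(2+w^2)-2(2-\xi w)^2,\\
G_2(\xi,w)&=(1+\xi)^2(2+w^2)-4(w-\xi)^2-2\xi^2w^2,\\
G_3(\xi,w)&=(1+\xi)^2(2+w^2)-2\xi^2w^2 .
\end{aligned}
\label{eq:G}
\end{equation}
The system $G_1=G_2=0$ is equivalent to $\xi^2+w^2=2$ and $8\xi w=4-8\xi+\xi^2+2\xi^3-\xi^4$. These are the neutrality
conditions of Ref.~\onlinecite{OKlower}, where $\xi$ is called $x$. The relevant solution is
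\[
\xi_*=0.211703\ldots,\qquad w_*=1.398278\ldots,\qquad \mu_0=\frac{3+\xi_*}{4+3\xi_*}.
\]
Since $\xi_*$ is algebraic of degree eight~\cite{OKlower} and $\xi_*^2=2-w_*^2$, the number $w_*$ is algebraic and
irrational. The split states collapse onto a square whose groups A, B, C have mass $m_*$ and whose group W has mass
$d_*$, where
\[
d_*=\frac1{4+3\xi_*}\approx0.215745,\qquad \lambda_*=\xi_*d_*\approx0.045674,\qquad
m_*=d_*+\lambda_*\approx0.261418.
\]
Note that $\mu_0=m_*+2d_*$.

\paragraph*{Quoted results.} We use three facts from the proof that $\mu_0$ is the threshold.

\begin{proposition}[O'Keeffe~\cite{OKexact}]\label{prop:quoted}
\leavevmode
\begin{enumerate}
\item[(a)] Every macrostate that is linearly stable at degree $\mu_0$ has $D_4=0$.
\item[(b)] There is $\mu_1<\mu_0$ such that every macrostate with $0<D_4\le0.0016$ that is linearly stable at
degree $\mu_1$ has $m_A,m_B,m_C$ within $0.0061$ of $m_*$.
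\item[(c)] On a connected graph, a nonsynchronous square state is not stable.
\end{enumerate}
\end{proposition}

These appear in Secs.~III and IV of Ref.~\onlinecite{OKexact}. Part (a) is the joint conclusion of its
certificates, (b) is its certificate E3, and (c) is its Lemma~2. We also use Roth's theorem~\cite{Roth}: for each
$\eta>0$ there is $c>0$ such that
\begin{equation}
|w_*-p/q|\ge c\,|q|^{-2-\eta}\qquad\text{for all integers $p$ and $q\ne0$.}
\label{eq:roth}
\end{equation}

\section{Where the exponent $1/5$ comes from}

We first describe the mechanism informally. In a split state the groups A and C are divided into pieces at
offsets $\pm s$, and B into pieces at offsets $\mp ws$. The two weakest modes have stiffnesses proportional to
$s^2G_1$ and $s^2G_2$. Raising $w$ helps one of them and hurts the other, so close to the threshold $w$ must be close to $w_*$.

\subsection{Offsets come in whole-number steps}

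Suppose that a group is a clique of $N$ oscillators. Its member $a$ is pulled forward by the next group and
backward by the previous one, with net force about $K_a$. The clique pulls it back with force about $Nt_a$. Hence
$t_a\approx K_a/N$, and $w$ is close to a ratio of two integers.

Let these integers have size $S$. Creating the imbalances costs about $S$ links per oscillator. By the theorems
of Dirichlet and Roth, the best available ratios miss $w_*$ by about $S^{-2}$. We can do better by splitting each
group into several pieces, with one ratio too large and another too small. Their errors then cancel to first order and
leave a loss of order $S^{-4}$, which costs about $nS^{-4}$ links per oscillator to repair. The total cost
$S+nS^{-4}$ is smallest at $S\approx n^{1/5}$.

The next theorem shows that near a square state neither cost can be avoided. Its proof is in Appendix~\ref{app:rigid}.

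\begin{theorem}[Rigidity]\label{thm:rigid}
There are constants $\eps_0>0$ and $C$ with the following property. Let $0<\eps\le\eps_0$, and let a macrostate
with $0<D_4\le\eps_0$ be linearly stable at degree $\mu_0-\eps$. Then, whatever the number of clusters,
\begin{enumerate}
\item[(i)] $D_4\le C\eps^2$, and $m_A,m_B,m_C$ are within $C\eps$ of $m_*$;
\item[(ii)] some $f$ with $\int f=0$ and $\int f^2=1$ has $Q(f)\le C\eps^3$;
\item[(iii)] there are clusters $a,b$ with $0<|k_a|\le C\eps$ and $|w_*+k_b/k_a|\le C\sqrt\eps$.
\end{enumerate}
\end{theorem}

\subsection{Balancing the torque}

The construction meets a second difficulty. At $S\approx n^{1/5}$ the state is so soft that the net torque on a whole
group must vanish to within about $n^{-12/5}$, whereas deleting one link between groups changes it by about $1$.
We use the fact that W has more links than it needs. A few oscillators of W, which we call \emph{tuners}, are given
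a small imbalance. Deleting one of a tuner's links inside W moves it very slightly, and this changes its pull on the
neighboring groups by an amount as small as $n^{-2}$. Playing two such adjustments against each other reaches $n^{-5/2}$.

\section{Proof of the main result}

\subsection{Clustered states cannot do better}

\begin{lemma}\label{lem:cluster}
For each $J$ there is $\gamma_J>0$ such that every stable $(J,\gamma_J)$-clustered state on a graph with
$\delta\ge(\mu_0-\gamma_J)n$ has $D_4\le\eps_0$.
\end{lemma}

\begin{proof}
Suppose there are counterexamples with $\gamma\to0$. Move each phase to the nearest of the $J$ points, and average
the links between the resulting classes. This macrostate has degrees at least $\mu_0-\gamma$. Its mass-weighted
torques are $O(\gamma)$, and $Q(f)\ge-O(\gamma)\|f\|_\infty^2$. Pass to a subsequence along which the masses, phases
and densities converge, and discard the clusters of limiting mass zero. The limit is linearly stable at degree $\mu_0$
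and has $D_4\ge\eps_0$, contrary to Proposition~\ref{prop:quoted}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may take $\eta<1/5$. Suppose that such a state exists with $n$ large. The graph is connected, so
Proposition~\ref{prop:quoted}(c) and Lemma~\ref{lem:cluster} give $0<D_4\le\eps_0$. Apply
Theorem~\ref{thm:rigid}(iii) to the vertex macrostate, with $\eps=n^{-4/5-\eta}$. The integers $q=nk_a$ and $p=-nk_b$ satisfy
\[
0<|q|\le Cn^{1/5-\eta},\qquad |w_*-p/q|\le Cn^{-2/5-\eta/2}.
\]
Since $(1/5-\eta)(2+\eta)<2/5$, this contradicts Eq.~\eqref{eq:roth} for large $n$.
\end{proof}

\subsection{The networks}\label{sec:networks}

For part (a) we may take $\eta\le1/100$. Put
\[
S=\lceil n^{1/5}\rceil,\qquad s=S/n\asymp S^{-4},\qquad R=S^{\eta}.
\]

\paragraph*{Two fractions.} By Dirichlet's theorem there is a reduced fraction $p/q$ with $q\le S/100$ and
$|w_*-p/q|\le100/(qS)\le q^{-2}$. Roth's theorem forces $q\ge S^{1-\eta/2}$ for large $n$. Any $q$ consecutive
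multiples of $w_*$ are $(3/q)$-dense modulo one, and $3/q=o(R/S)$. So there are integers $p_i,q_i$ with
\begin{align*}
S\le q_1&\le1.01S, & 2R/S&\le p_1-w_*q_1\le2.01R/S,\\
2S\le q_2&\le2.01S, & R/S&\le w_*q_2-p_2\le1.01R/S.
\end{align*}
Put $w_i=p_i/q_i=w_*+O(R/S^2)$. Both $q_1^2(w_1-w_*)$ and $q_2^2(w_*-w_2)$ lie in $[2R,2.04R]$.

\paragraph*{Vertices.} The groups A, B, C have $N$ vertices each, and W has $N_W=n-3N$. Put $\ell=N-N_W$, and choose
$N$ so that $N_W$ is odd and
\begin{equation}
\xi:=\ell/N_W=\xi_*+R^3s+O(1/n).
\label{eq:xi}
\end{equation}
Divide each of A, B, C into five pieces $A_i,B_i,C_i$ with $-2\le i\le2$. Their sizes are $N_0=\ell+1$ and
$N_{-i}=N_i$, where $N_1+N_2=(N_W-1)/2$ and
\begin{equation}
N_1q_1^2(w_1-w_*)+N_2q_2^2(w_2-w_*)=O(Rn/S^2).
\label{eq:cancel}
\end{equation}
This condition leaves us free to shift $N_1$ by $O(n/S^2)$. It gives $N_1,N_2\ge0.24N_W$, whereas $\ell<0.22N_W$.
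We set $q_{-i}=-q_i$, $p_{-i}=-p_i$ and $w_{-i}=w_i$.

In W we single out three \emph{banks} of tuners. Bank $0$ has $\nu_0=\lceil RS\rceil$ pairs of strength $\sigma_0=S$.
Banks $1$ and $2$ have $\nu_i=1$ pair of strength $\sigma_i=1$. The other vertices of W are \emph{ordinary}.

Fix an involution of the vertices, the \emph{mirror}. It exchanges $A_i$ with $C_{-i}$, $B_i$ with $B_{-i}$ for
$i\ne0$, and the two members of each pair of tuners. It fixes every vertex of $B_0$ and every ordinary vertex.

\paragraph*{Links.} Start from four cliques, with neighboring groups completely joined and opposite groups not
joined. Make the following deletions, each together with its mirror image.
\begin{enumerate}
\item[(L1)] For $i=1,2$, delete regular bipartite graphs of degree $\ell-2q_i$ between $A_i$ and $B_i$, of degree
$\ell+p_i$ between $A_{-i}$ and $B_{-i}$, and of degree $2q_i-p_i$ between $A_{-i}$ and $B_i$. Between $A_0$ and
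$B_0$, delete everything except a perfect matching.
\item[(L2)] One member of each pair in bank $i$ loses its links to $\sigma_i$ vertices of $A_0$. These sets of
vertices are disjoint. Inside W, the two members keep only their links to one common set of $c_i$ ordinary vertices,
where $0.9N_W\le c_i\le0.98N_W$.
\item[(L3)] Delete $r\le2\nu_0S$ links of the matching, at vertices of $A_0$ not used in (L2).
\end{enumerate}
After (L1), the imbalance $K_a$ is $2q_i$ on $A_i\cup C_i$ and $-2p_i$ on $B_i$ for $i\ne0$, and zero elsewhere.
Steps (L2) and (L3) change the vector $K$ by $O(RS^2)$ in $\ell^1$ norm, and $K_a=O(S)$ throughout. The number of A--B links minus
the number of W--A links is
\[
E=\sum_{a\in A}K_a=\nu_0S+2-r.
\]
The vertices of A, B, C have degree $N+2N_W-O(S)=n(3+\xi)/(4+3\xi)-O(S)$. Those of W have degree at least
$2N+0.9N_W-S>0.71n$. Hence, for large $n$,
\begin{equation}
\delta\ge\mu_0n-O(R^3S)\ge\mu_0n-n^{1/5+\eta}.
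\label{eq:degree}
\end{equation}

\subsection{From the networks to an exact stable state}

Write $\theta_a=j\pi/2+t_a$ on group $j$, and let $F_a(t)$ be the right side of Eq.~\eqref{eq:model}. Our first
approximation to the state is $t^{(1)}_a=K_a/N$ on A, B, C, $t^{(1)}_a=K_a/c_i$ on bank $i$, and $t^{(1)}_a=0$ on
ordinary vertices. The next three lemmas are proved in Appendix~\ref{app:construct}.

\begin{lemma}[Relaxation]\label{lem:relax}
Let $E=O(S^2)$ and $\psi=O(s^2)$. There is a vector $t$, smooth in $\psi$, with $t_a=t^{(1)}_a+O(s^2)$ and group
means $(\psi,0,-\psi,0)$, for which $F(t)$ is constant on each group. It is odd under the mirror and gives at most
$30$ distinct phases.
\end{lemma}

Call this the \emph{relaxed state}, and let $\Phi=\sum_{a\in A}F_a$ be the net torque on A. Since $F$ is odd under
the mirror, it vanishes on B and W. So the relaxed state is an equilibrium if $\Phi=0$.

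\begin{lemma}[Stability]\label{lem:stable}
Let $E=O(S^2)$. There is $\psi_0=O(s^2)$, independent of $c_0,c_1,c_2$, such that for $|\psi-\psi_0|\le n^{-2}$ the
Hessian of $V$ at the relaxed state is positive definite apart from global rotation, and $d\Phi/d\psi\le-n^{-2/5}$.
\end{lemma}

\begin{lemma}[Tuning]\label{lem:tune}
We can choose $r$ and $N_1$, subject to Eq.~\eqref{eq:cancel}, so that $E=O(S^2)$ and so that $\Phi=O(S^3/n)$ when
$\psi=\psi_0$ and all $c_i=\lfloor0.94N_W\rfloor$. At $\psi=\psi_0$, the torque $\Phi$ extends smoothly to real $c_i$, with
\begin{equation}
\frac{\partial\Phi}{\partial c_i}=-\frac{2N\nu_i\sigma_i^2}{c_i^3}\bigl(1+O(n^{-3/5})\bigr).
\label{eq:slope}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start from the choice in Lemma~\ref{lem:tune}, with $\psi=\psi_0$. We reduce $\Phi$ in three steps.
\begin{enumerate}
\item By Eq.~\eqref{eq:slope}, changing $c_0$ moves $\Phi$ in steps of order $RS^3/n^2$, over a range of order
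$RS^3/n$ in either direction. Since $R\to\infty$, some integer $c_0$ gives $\Phi=O(RS^3/n^2)=o(1/n)$.
\item Changing $c_1=c_2=c$ moves $\Phi$ in steps of order $n^{-2}$. After $o(n)$ steps we have $-O(n^{-2})\le\Phi\le0$.
\item Put $(c_1,c_2)=(c+j,c-j)$ with $0\le j\le C\sqrt n$. By Eq.~\eqref{eq:slope},
\[
d\Phi/dj=(12+o(1))Njc^{-4}+O(n^{-13/5}).
\]
For a large constant $C$, the torque reaches or passes zero in this range, in steps of size $O(n^{-5/2})$. So some integer
$j$ gives $\Phi=O(n^{-5/2})$.
\end{enumerate}
The graph is now fixed. By Lemma~\ref{lem:stable}, moving $\psi$ to $\psi_0\pm n^{-2}$ changes $\Phi$ by at least
$n^{-12/5}$ in either direction. This exceeds the remaining torque, so $\Phi=0$ somewhere in between. The relaxed state
there is a strictly stable nonsynchronous equilibrium, and Eq.~\eqref{eq:degree} gives the degree.
\end{proof}

\section{Discussion}\label{sec:discussion}

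\paragraph*{An arithmetic correction.} The algebraic nature of the threshold has a consequence for the networks
themselves. For clustered states, the irrationality of $w_*$ makes the shortfall $\mu_0n-\delta$ unbounded, and its
algebraicity fixes the exponent. The statement is asymptotic. Roth's theorem is ineffective, so our proof does not
say at what size the law~\eqref{eq:law} sets in.

\paragraph*{States that are not clustered.} Clustering is used only in Lemma~\ref{lem:cluster}, and the bound of
Theorem~\ref{thm:main}(b) holds for every state with $D_4\le\eps_0$. To cover all states it would be enough to extend
Proposition~\ref{prop:quoted}(a) from finitely many clusters to arbitrary distributions of phases. The certificates of
Ref.~\onlinecite{OKexact} work by averaging inequalities over clusters, so we expect that they extend. We have not
verified this, and we leave the unrestricted form of Eq.~\eqref{eq:law} as a conjecture.

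\section*{Methods}

Theorem~\ref{thm:main}(a) uses only Roth's theorem and the algebraic description of $\mu_0$.
Theorems~\ref{thm:main}(b) and~\ref{thm:rigid} also use Proposition~\ref{prop:quoted}, whose parts (a) and (b) are
computer-assisted. We add no computer certificates. The decimals in Appendix~\ref{app:rigid} come from substituting
$\xi_*$ and $w_*$ into the displayed formulas.

\appendix

\section{Proofs of the three lemmas of the construction}\label{app:construct}

\subsection{The relaxed state (Lemma~\ref{lem:relax})}

Write $F(t)=K-Lt+\mathcal N(t)$, where $L$ is the Laplacian of the links inside groups. Then $\mathcal N(0)=0$. For
$\|t\|_\infty=O(s)$, the Jacobian of $\mathcal N$ has norm $O(ns)$ on both $\ell^1$ and $\ell^\infty$.

Let $\Pi$ subtract the mean on each group. On A, B, C we have $L=N\Pi$. On W we have $L=N_W\Pi-\bar L$, where $\bar L$
is the Laplacian of the missing links and has norm at most $0.2N_W$ on every $\ell^p$. So on the range of $\Pi$, the
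inverse $L^{-1}$ has norm $O(1/n)$ on every $\ell^p$.

Let $\bar t$ take the values $(\psi,0,-\psi,0)$ on the four groups. We must solve
\[
t=\bar t+L^{-1}\Pi\bigl(K+\mathcal N(t)\bigr).
\]
The right side is a contraction of an $\ell^\infty$ ball of radius $O(s)$. We have $Lt^{(1)}=\Pi K$, and the group
means of $t^{(1)}$ are $(E/N^2,0,-E/N^2,0)=O(s^2)$. Hence the fixed point is $t^{(1)}+O(s^2)$.

Partition A into nine classes: the four pieces $A_i$ with $i\ne0$, the three subsets of $A_0$ that lose a link to
the three banks, the subset used in (L3), and the rest of $A_0$. Take their mirror images in C and the five pieces of B.
In W take the ordinary vertices and the two halves of each bank. There are $30$ classes.

A vector that is odd under the mirror vanishes on $B_0$ and on the ordinary vertices. In any other class, all
vertices have the same number of neighbors in each class. So the contraction preserves the odd vectors that are
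constant on classes, and its fixed point is one of them. \qed

\subsection{Stability (Lemma~\ref{lem:stable})}

As in Ref.~\onlinecite{OKlower}, we write a displacement as a rigid rotation of the groups plus a vector $g$ with zero
group means, and eliminate $g$. Let $\Delta_j$ be the rotation of group $j+1$ minus that of group $j$. Let $\Omega_j$
be the sum of $\sin(t_a-t_b)$ over the links with $a\in j$ and $b\in j+1$. The Hessian form is
\[
\sum_j\Omega_j\Delta_j^2+2\langle z,g\rangle+(1+O(s))\langle g,Lg\rangle,
\]
where, for $a$ in group $j$,
\[
z_a=\Delta_j\sum_{b\sim a,\ b\in j+1}\sin(t_b-t_a)+\Delta_{j-1}\sum_{b\sim a,\ b\in j-1}\sin(t_b-t_a).
\]
Minimizing over $g$ leaves
\[
\hat H=\sum_j\Omega_j\Delta_j^2-(1+O(s))\langle\Pi z,L^{-1}\Pi z\rangle ,
\]
and it suffices to show that $\hat H$ is positive definite.

Put $\vartheta_i=2q_i/N$. Up to an $\ell^1$ error $O(Rns^2)$, the vector $t$ equals $\vartheta_i$ on $A_i\cup C_i$
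and $-w_i\vartheta_i$ on $B_i$ for $i\ne0$, and zero elsewhere. For bounded $\Delta$ we have $\|z\|_\infty=O(S)$. Up to an
$\ell^1$ error $O(RS^2)$,
\[
z=\begin{cases}
-N_W\vartheta_i[\Delta_W+(1-\xi w_i)\Delta_A]&\text{on }A_i,\\
N_W\vartheta_i(w_i-\xi)(\Delta_A+\Delta_B)&\text{on }B_i,\\
-N_W\vartheta_i[\Delta_C+(1-\xi w_i)\Delta_B]&\text{on }C_i,
\end{cases}
\]
for $i\ne0$, and $z=0$ elsewhere. This main term has zero group means. The errors change $\hat H$ by $O(RS^2s)$. Also
\[
\sum_j\Omega_j=\sum_aK_at_a+O(S^2s)=N\sum_{i\ne0}N_i\vartheta_i^2(2+w_i^2)+O(RS^2s).
\]

Use the basis of group rotations $e_1=(0,1,0,-1)$, $e_2=(1,0,-1,0)$ and $e_3=(0,1,0,1)$. Each has
$\Delta_j^2=1$ for all $j$. Substituting, and using $N=(1+\xi)N_W$, we find
\[
\hat H_{ll}=\frac{N_W^2}{N}\sum_{i\ne0}N_i\vartheta_i^2\,G_l(\xi,w_i)+O(RS^2s),\qquad l=1,2,3.
\]
At $(\xi_*,w_*)$ we have $G_3>0$, so $\hat H_{33}\asymp S^2$. For $l=1,2$ we have $G_l=0$ and $\partial_\xi G_l>0$
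there, as is clear from Eq.~\eqref{eq:G}. Expand $G_l$ about this point. By Eq.~\eqref{eq:cancel}, the terms linear in
$w_i-w_*$ contribute $O(RS^2s)$ to $\hat H_{ll}$. The quadratic terms contribute $O(R^2S^2s)$. The term in $\xi-\xi_*$
dominates both by Eq.~\eqref{eq:xi}, so
\[
\hat H_{11},\ \hat H_{22}\asymp R^3S^2s\asymp R^3n^{-2/5}.
\]

The mirror makes $e_2$ odd and $e_1,e_3$ even, so $\hat H_{12}=\hat H_{23}=0$. It also gives $\Omega_A=\Omega_B$ and
$\Omega_C=\Omega_W$. The first sum in $\hat H$ therefore contributes $2(\Omega_A-\Omega_W)$ to $\hat H_{13}$. Let $d_a^\pm$
count the links from $a$ to the next and the previous group. The group means of $t$ give
\begin{align*}
\Omega_A&=NN_W\psi+\sum_{a\in A}(d_a^+-N_W)t^{(1)}_a-\sum_{a\in B}(d_a^--N_W)t_a^{(1)}+O(S^2s),\\
\Omega_W&=-NN_W\psi+O(RS^2s).
\end{align*}
The two sums here, and the contribution of the main term of $z$, are $O(S^2)$ and do not depend on $\psi$ or on
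the $c_i$. Hence
\[
\hat H_{13}=4NN_W(\psi-\psi_0)+O(RS^2s)
\]
for some $\psi_0=O(s^2)$ independent of the $c_i$. If $|\psi-\psi_0|\le n^{-2}$, then $\hat H_{13}=O(1)$, while
$\hat H_{11}\hat H_{33}\asymp R^3\to\infty$. So $\hat H$ is positive definite.

Along the relaxed states, $dV/d\psi=-2\Phi$ and $d^2V/d\psi^2=\hat H_{22}$. Thus
$d\Phi/d\psi=-\hat H_{22}/2\le-n^{-2/5}$ for large $n$. \qed

\subsection{Tuning (Lemma~\ref{lem:tune})}

\paragraph*{The choice of $r$ and $N_1$.} Forces inside A cancel, so $\Phi$ is the sum of $\cos(t_a-t_b)$ over the A--B
links minus the same sum over the W--A links. If $E=O(S^2)$, Lemma~\ref{lem:relax} gives
\[
\Phi=E-\tfrac12\Xi+O(S^3/n),\qquad
\Xi=\sum_{\text{A--B}}\bigl(t^{(1)}_a-t^{(1)}_b\bigr)^2-\sum_{\text{W--A}}\bigl(t^{(1)}_a-t^{(1)}_b\bigr)^2 .
\]
We have $\Xi=O(S^2)$. As $r$ runs over its range, $\Xi$ varies by $O(RS^2s)=o(1)$. Since $\nu_0S\gg S^2$, some $r$ gives
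$|E-\Xi/2|\le1$, and then $E=O(S^2)$.

Now vary $N_1$ with $N_1+N_2$ fixed. This does not change $E$. Expand the squares in $\Xi$. Because $t^{(1)}$ sums to
zero on B and on W, the cross terms reduce to sums over the missing links. So $\Xi$ is affine in $(N_1,N_2)$, and the
coefficient of $N_i$ is
\[
2N_W\vartheta_i^2\,w_*\bigl(w_*-2\xi_*+o(1)\bigr).
\]
Since $q_2\ge1.9q_1$, each unit shift of $N_1$ changes $\Xi$ by a fixed amount of order $S^2/n$. A shift of $O(n/S^2)$
gives $E-\Xi/2=O(S^2/n)$ and preserves Eq.~\eqref{eq:cancel}.

\paragraph*{The derivative.} On odd vectors, $c=c_i$ enters $F$ only through the term $-c\sin t_a$ at each tuner $a$ of
bank $i$. So we may let $c$ be real, by giving one link at each of these tuners a fractional weight. Write
$\nu=\nu_i$ and $\sigma=\sigma_i$. The tuners of the bank have offsets $\pm\tau$, where
\[
\tau=\sigma/c+O(s^2)=(\sigma/c)\bigl(1+O(n^{-3/5})\bigr).
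\]
The derivative $t'=\partial t/\partial c$ has zero group means and solves $\Pi(DF\,t'+\partial_cF)=0$. As an approximation to it, take
$v_a=-t_a/c$ on the bank and $v_a=0$ elsewhere.

The residual $DF\,v+\partial_cF$ is $O(s\tau)$ at each tuner of the bank. It vanishes on B and on the rest of W. At
$a\in A$, each pair of tuners that is fully linked to $a$ contributes $-2(\tau/c)\sin\tau\cos t_a$. The $\nu\sigma$
missing links alter these contributions by $O(\nu\sigma s\tau/n)=O(\nu s\tau^2)$ in total. The group C is the mirror image.
Hence
\[
\sum_{a\in A}(DF\,v)_a=-\frac{2N\nu\tau^2}{c}\,(1+O(s)),
\]
and the residual has $\ell^1$ norm $O(\nu s\tau)$.

It follows that $\|t'-v\|_1=O(\nu s\tau/n)$. Each partial derivative $\partial\Phi/\partial t_a$ is $O(ns)$, so
replacing $v$ by $t'$ changes the last display by $O(\nu s^2\tau)$. This is a relative error of
$O(s^2/\tau)=O(n^{-3/5})$, which proves Eq.~\eqref{eq:slope}. \qed

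\section{Proof of the rigidity theorem}\label{app:rigid}

We combine the degree, torque and Hessian conditions in one function of pairs of clusters. This device is that of
Refs.~\onlinecite{OKexact,Huang}. Here we need an explicit choice that is sharp at the critical square, and we
keep track of all its slack.

It suffices to take any sequence of macrostates as in Theorem~\ref{thm:rigid}, with $\eps\to0$ and $D_4\to0$, and to
prove (i)--(iii) with some constant along a subsequence. Put
\[
\mu=\mu_0-\eps,\qquad d_j=(\mu-m_j)/2,\qquad u=(u_A,u_B,u_C)=(m_A-m_*,\,m_B-m_*,\,m_C-m_*).
\]
By Proposition~\ref{prop:quoted}(b), $|u_j|\le0.0061$. After a reflection, $u_A\ge u_C$. Keeping the groups fixed, rotate
by $O(\sqrt{D_4})$ so that $\int_{A\cup C}t=0$. Then $h^2:=\int t^2\asymp D_4$, so $0<h\to0$.

Fix a small $t_0>0$. A cluster is an \emph{outlier} if $|t_a|>t_0$, and an \emph{inlier} otherwise. Let
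$\omega\le h^2/t_0^2$ be the mass of the outliers. Let $M_j$ and $I_j$ be the integrals of $t$ and $t^2$ over the
inliers of group $j$.

\subsection{Outliers destabilize}

\begin{lemma}\label{lem:outlier}
Let $\alpha+\beta=1$ with $0.49\le\alpha\le0.51$, and let $\varphi$ not be a multiple of $\pi/2$. Suppose that
$0\le y_j\le0.268$, $\sum_jy_j\ge0.692$ and $\sum_jy_j\sin(\varphi-j\pi/2)=0$. Then for some real $f,g$,
\[
\Psi=\sum_{j=0}^3y_j\cos\Bigl(\varphi-\frac{j\pi}2\Bigr)
\Bigl[\alpha\Bigl(f-\sin\frac{j\pi}2\Bigr)^2+\beta\Bigl(g-\cos\frac{j\pi}2\Bigr)^2\Bigr]<0 .
\]
\end{lemma}

\begin{proof}
Balance gives $(y_0-y_2,\,y_1-y_3)=\chi(\cos\varphi,\sin\varphi)$ for some $\chi$. Then
\[
\Psi=\beta\bigl[\chi g^2-2(y_0+y_2)g\cos\varphi+\chi\cos^2\varphi\bigr]
+\alpha\bigl[\chi f^2-2(y_1+y_3)f\sin\varphi+\chi\sin^2\varphi\bigr].
\]
If $\chi\le0$, take $(g,f)=(\cos\varphi,\sin\varphi)$.

Let $\chi>0$. By symmetry we may assume $0<\varphi\le\pi/4$. Put $T=\tan\varphi$, $y=y_0-y_2$,
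$Y=(y_0+y_2)/y\ge1$ and $Y'=(y_1+y_3)/y$. The minimum of $\Psi$ is negative exactly when
$\beta(Y^2-1-T^2)+\alpha T^2(Y'^2-1-T^2)>0$. For this it suffices that
\begin{equation}
0.96\,(Y^2-1)/T^2+Y'^2>2.05+T^2.
\label{eq:out}
\end{equation}
Now $y\le0.268$ and $y(1+T)=2y_0+2y_1-\sum_jy_j\le0.38$. Hence $Y+Y'\ge\max\{2.58,\,1.82(1+T)\}$.

If $T\le0.6$, the first term of Eq.~\eqref{eq:out} is at least $5(Y-1)$, and $Y'^2\ge2.49-3.16(Y-1)$. So the left side
is at least $2.49>2.41$. If $T\ge0.6$, then $Y+Y'\ge2.91$, and the left side is at least
$0.96(Y^2+Y'^2-1)>3.1>3.05$.
\end{proof}

\subsection{One inequality and its slack}

Given functions $f,g,\tau,\pi$ on the clusters, define
\[
\K_{ab}=\cos(\varphi_b-\varphi_a)\bigl[\alpha(f_b-f_a)^2+\beta(g_b-g_a)^2\bigr]
+(\tau_b-\tau_a)\sin(\varphi_b-\varphi_a)+\pi_a+\pi_b .
\]
Because the torques vanish,
\begin{equation}
\tfrac12\iint P\K=\mathcal H+\int\pi_a\deg_a,\qquad \mathcal H=\tfrac12[\alpha Q(f)+\beta Q(g)]\ge0.
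\label{eq:identity}
\end{equation}
On the inliers of group $j$ take $\tau=t+\gamma_jt^2$ and $\pi=\pi_jt^2$, with constants $\gamma_j,\pi_j$ chosen
below, and
\[
\begin{array}{c|cccc}
 &\rm A&\rm B&\rm C&\rm W\\ \hline
f&\zeta_1t&1&-\zeta_1t&-1\\
g&1+\zeta_2t&-\zeta_3t&-1+\zeta_2t&\tfrac32t
\end{array}
\]
where
\[
\zeta_1=\frac{2-\xi_*w_*}{1+\xi_*}\approx1.40627,\quad
\zeta_2=\frac{\xi_*w_*}{1+\xi_*}\approx0.24430,\quad
\zeta_3=\frac{2(w_*-\xi_*)}{w_*(1+\xi_*)}\approx1.40067.
\]
We take $\beta=1-\alpha$, with $\alpha$ equal either to $0.49$ or to
\[
\alpha_*=\frac{1+\xi_*+\xi_*w_*\zeta_3}{2\zeta_1+\xi_*w_*\zeta_3}\approx0.50395.
\]
Put
\begin{gather*}
Z_A=Z_C=1+\alpha\zeta_1^2+\beta\zeta_2^2,\qquad Z_B=1+\beta\zeta_3^2,\qquad Z_W=1+\tfrac94\beta,\\
\sigma_A=\sigma_C=\alpha\zeta_1,\qquad\sigma_B=\beta\zeta_3,\qquad\sigma_W=\tfrac32\beta,\\
\kappa=\alpha\zeta_1-\beta\zeta_2+\beta\zeta_3,\qquad \kappa'=\alpha\zeta_1+\beta\zeta_2+\tfrac32\beta<1.58.
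\end{gather*}

For inliers in opposite groups, $\K\le-1$ when $t_0$ is small. For other pairs of inliers, the constant and linear
terms of $\K$ vanish. The quadratic part is
\[
\K^{(2)}_{ab}=\begin{cases}
Z_j(t_a-t_b)^2+\pi_j(t_a^2+t_b^2),&a,b\in j,\\
p_j^+t_a^2+2\kappa_jt_at_b+p_{j+1}^-t_b^2,&a\in j,\ b\in j+1.
\end{cases}
\]
Here $\kappa_j=\kappa$ for the two pairs of groups containing B, and $\kappa_j=\kappa'$ for the two containing W.
The diagonal coefficients satisfy $p_j^++p_j^-=2\pi_j-4\sigma_j$, and $\gamma_j$ enters $p_j^\pm$ with sign $\mp$. So we may
prescribe any positive values for the $p_j^\pm$, and then $\pi_j>0$. For $a$ in a group $X\in\{A,C\}$ we prescribe
\begin{equation}
\K^{(2)}_{ab}=\begin{cases}
(\kappa/w_X)(w_Xt_a+t_b)^2,&b\in B,\\
0.7t_a^2+2\kappa't_at_b+3.6t_b^2,&b\in W,
\end{cases}
\label{eq:square}
\end{equation}
with constants $w_A,w_C>0$. The second form is positive definite.

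At an outlier take $\tau=\pi=0$. Its link masses $y_j(a)$ satisfy the hypotheses of Lemma~\ref{lem:outlier}, up to an
error of at most $h$ in the balance, and its phase is at least $t_0$ from every corner. By compactness we can choose
bounded $f_a,g_a$ with $\Psi\le-2c_0$, where $c_0>0$ depends on $t_0$. The pairs containing an outlier then contribute
at most $(-2c_0+o(1))\omega$ to $\frac12\iint P\K$.

Let $\iint'$ run over the pairs of inliers that are not in opposite groups, and write
$P\K^{(2)}=\K^{(2)}-(1-P)\K^{(2)}$. The cross terms of $\frac12\iint'\K^{(2)}$ sum to
\[
-\sum_jZ_jM_j^2+2(M_A+M_C)(\kappa M_B+\kappa'M_W).
\]
Our choice of rotation gives $M_A+M_C=O(\omega)$, so the last product is $o(\omega)$. Equation~\eqref{eq:identity} now yields
\begin{equation}
\mathcal D+c_0\omega\le\sum_j\Lambda_jI_j+\mathcal R,
\label{eq:master}
\end{equation}
where
\begin{align*}
\mathcal D&=\mathcal H+\int\pi_a(\deg_a-\mu)+\tfrac12\iint\nolimits'(1-P)\K^{(2)}+\sum_jZ_jM_j^2+\omega',\\
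\Lambda_j&=m_jZ_j-4\sigma_jd_j+p_j^+(m_{j+1}-d_j)+p_j^-(m_{j-1}-d_j),\\
\mathcal R&=\tfrac12\iint\nolimits'P(\K-\K^{(2)}),
\end{align*}
and $\omega'$ is the link mass between inliers of opposite groups. Every term of $\mathcal D$ is nonnegative. In
$\mathcal R$ we have $|\K-\K^{(2)}|\le C(|t_a|^3+|t_b|^3)$, with $C$ independent of $t_0$.

For W, the bounds $m_W\le0.23405$, $m_B\ge0.25531$ and $\beta\ge0.496$ give
\begin{equation}
\Lambda_W=m_W-\beta(3\mu-5.25m_W)+3.6(1-m_B-\mu)<-10^{-3}
\label{eq:W}
\end{equation}
for small $\eps$.

\subsection{The masses tend to the critical ones}

\paragraph*{A constraint from the torques.} By Eq.~\eqref{eq:master}, the link mass between opposite groups is $O(h^2)$.
Summing the torques over each group then shows that the four link masses between neighboring groups agree up to
$O(h^2)$. One of them is at most $m_Cm_W$. Summing the degrees over group $j$ therefore gives
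$m_jd_j\le m_Cm_W+O(h^2)$.

Let $\bar u=\max\{u_A,u_B\}$, and suppose that $\bar u\ge0$. For the group attaining this maximum,
$m_jd_j\ge m_*d_*(1+0.725\bar u)^2-\eps$. By the inequality of arithmetic and geometric means,
$m_Cm_W\le\frac14m_*d_*(m_C/m_*+m_W/d_*)^2$. Taking square roots, and using $u_C\le\bar u$, we obtain
\begin{equation}
u_A+u_B+0.31\max\{u_A,u_B\}+0.175u_C\le O(\eps+h^2).
\label{eq:cone}
\end{equation}
If $\bar u<0$, this holds trivially.

In units of $0.0061$, put
\begin{gather*}
v_1=(-1,0.9,-1),\qquad v_2=(0.1,0.1,-1),\qquad v_3=(-1,-1,-1),\\
v_4=(0.7,-1,0.7),\qquad v_5=(1,-1,-1).
\end{gather*}
Consider the region cut out by $u_A\ge u_C$, $u_j\ge-0.0061$ and Eq.~\eqref{eq:cone} with right side zero. Its part with
$u_B\ge u_A$ is a tetrahedron contained in $\operatorname{conv}(0,v_1,v_2,v_3)$. Its part with $u_A\ge u_B$ is a pyramid
contained in $\operatorname{conv}(0,v_2,v_3,v_4,v_5)$. So every limit point of $u$ lies in
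\begin{equation}
\operatorname{conv}(0,v_1/3,v_2,v_3,v_4,v_5)\ \cup\ \operatorname{conv}(v_1/3,v_1,v_2,v_3).
\label{eq:hulls}
\end{equation}

\paragraph*{Excluding $u\ne0$.} Set $\mu=\mu_0$, and for $X\in\{A,C\}$ put
\[
U_X=4\sigma_Xd_X-m_XZ_X-0.7(m_W-d_X),\quad U_B=4\sigma_Bd_B-m_BZ_B,\quad \lambda_X=\lambda_*+\tfrac34(u_X+u_B).
\]
Then
\[
\Lambda_X=-U_X+\kappa w_X(m_B-d_X),\qquad \Lambda_B=-U_B+\kappa\sum_X\frac{m_X-d_B}{w_X}.
\]
The positive numbers $m_B-d_X$ and $m_X-d_B$ have mean $\lambda_X$. Consider the matrix
\[
\mathsf M(u)=\begin{pmatrix}U_A&\kappa\lambda_A&0\\ \kappa\lambda_A&U_B&\kappa\lambda_C\\0&\kappa\lambda_C&U_C\end{pmatrix}.
\]
It is positive definite exactly when its diagonal is positive and
$\varrho=\kappa^2(\lambda_A^2/U_A+\lambda_C^2/U_C)/U_B<1$. In that case, taking $w_X$ slightly below
$U_X/[\kappa(m_B-d_X)]$ makes $\Lambda_A,\Lambda_B,\Lambda_C$ all negative.

At $u=0$, with $\alpha=\alpha_*$ and $w_A=w_C=w_*$, substitution gives
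\begin{equation}
\frac{\Lambda_A}{d_*}=1+\xi_*-2\alpha\zeta_1+\beta\xi_*w_*\zeta_3=0,\qquad
\frac{2\Lambda_A+w_*^2\Lambda_B}{d_*}=\frac{\alpha G_1+\beta G_2}{1+\xi_*}=0.
\label{eq:sharp}
\end{equation}
So $\varrho=1$ there, and $\mathsf M(0)$ is positive semidefinite. Table~\ref{tab:check} shows that $\mathsf M$ is positive
definite at the other listed points of the first hull in Eq.~\eqref{eq:hulls} when $\alpha=\alpha_*$, and at those of the
second when $\alpha=0.49$. Since $\mathsf M$ is affine in $u$, one of the two choices works at every $u\ne0$ in
Eq.~\eqref{eq:hulls}.

\begin{table}[t]
\caption{The matrix $\mathsf M$ at the points in Eq.~\eqref{eq:hulls}. Here $\kappa\approx1.28230$ for
$\alpha=\alpha_*$, and $\kappa\approx1.27882$ for $\alpha=0.49$.}
\label{tab:check}
\begin{ruledtabular}
\begin{tabular}{cccccccc}
$\alpha$&$u$&$U_A$&$U_C$&$U_B$&$\lambda_A$&$\lambda_C$&$\varrho$\\ \hline
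$\alpha_*$&$v_1/3$&0.08804&0.08804&0.07762&0.04552&0.04552&0.997\\
$\alpha_*$&$v_2$&0.07616&0.10162&0.08172&0.04659&0.04156&0.915\\
$\alpha_*$&$v_3$&0.09222&0.09222&0.10428&0.03652&0.03652&0.456\\
$\alpha_*$&$v_4$&0.06740&0.06740&0.10428&0.04430&0.04430&0.918\\
$\alpha_*$&$v_5$&0.05448&0.10076&0.10428&0.04567&0.03652&0.812\\
$0.49$&$v_1/3$&0.07797&0.07797&0.08720&0.04552&0.04552&0.997\\
$0.49$&$v_1$&0.09000&0.09000&0.07465&0.04522&0.04522&0.995\\
$0.49$&$v_2$&0.06627&0.09128&0.09139&0.04659&0.04156&0.925\\
$0.49$&$v_3$&0.08189&0.08189&0.11440&0.03652&0.03652&0.466\\
\end{tabular}
\end{ruledtabular}
\end{table}

Suppose that $u$ had a nonzero limit point. Along a subsequence, all four $\Lambda_j$ would be below a negative constant.
Since $|\mathcal R|\le Ct_0\sum_jI_j$, Eq.~\eqref{eq:master} with small $t_0$ would force $I_j=0$ and $\omega=0$. This
contradicts $h>0$. Hence $u\to0$.

\subsection{The limiting profile of the offsets}

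From now on $\alpha=\alpha_*$ and $w_A=w_C=w_*$. By Eq.~\eqref{eq:sharp}, the coefficients $\Lambda_A,\Lambda_B,\Lambda_C$
are $O(|u|+\eps)$.

\paragraph*{Large offsets are rare.} For $a$ in group $j$, add its surplus degree $\deg_a-\mu$ to the mass of its missing links
into groups $j-1,j,j+1$. The sum is
\begin{equation}
1-m_{j+2}-\mu+y_{j+2}(a)\ge0.039.
\label{eq:budget}
\end{equation}
All clusters outside a set of mass $0.01$ have $|t_b|\le10h$. If $|t_a|>C_0h$, with $C_0$ a large constant, then
$\K^{(2)}_{ab}\ge ct_a^2$ for each such $b$ not opposite to $a$. So the integral of $t^2$ over the inliers with
$|t|>C_0h$ is at most $C\mathcal D$, with $C$ and $C_0$ independent of $t_0$.

Call the clusters with $|t|\le C_0h$ the \emph{core}. Fix $t_0$ so small that the pairs not contained in the core contribute at most
$\mathcal D/2$ to $\mathcal R$. Let $\mathcal R_0=O(h^3)$ be the contribution of the core pairs, and put
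$\mathcal E=\mathcal D+\omega+I_W$. Equations~\eqref{eq:master} and~\eqref{eq:W} give
\begin{equation}
c\,\mathcal E\le\Lambda_AI_A+\Lambda_BI_B+\Lambda_CI_C+\mathcal R_0 .
\label{eq:master2}
\end{equation}
In particular $\mathcal E=o(h^2)$, and the core carries all but $o(h^2)$ of $\int t^2$.

\paragraph*{The limit.} Pass to a subsequence along which the distribution of $\hat t=t/h$ on the core of each group converges,
to a measure $\nu_j$. Do the same for the joint distributions of $(\hat t_a,\hat t_b)$ on missing links. Since $\mathcal E=o(h^2)$,
the limit has the following properties.
\begin{itemize}
\item Each $\nu_j$ has mean zero, $\nu_W$ is concentrated at $0$, and the four second moments sum to one.
\item Surplus degree occurs only at $\hat t=0$. Missing links inside a group, or between W and its neighbors, occur only at $(0,0)$.
\item By Eq.~\eqref{eq:square}, the measure $\bar\nu_X$ of the missing links between $X\in\{A,C\}$ and B lies on the line
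$\hat t_b=-w_*\hat t_a$.
\end{itemize}
Each sine in the torque on $a$ differs from its value at the corners by at most $|t_a|+|t_b|$. Hence
\begin{equation}
|k_a|\le|t_a|+h.
\label{eq:k}
\end{equation}
So in the limit a cluster of B misses equal masses in A and in C. The sum in Eq.~\eqref{eq:budget} tends in mean to
$\lambda_*$ on A and C, and to $2\lambda_*$ on B. Away from the origin, the two marginals of $\bar\nu_X$ are therefore
$\lambda_*\nu_X$ and $\lambda_*\nu_B$.

It follows that $\nu_A$ and $\nu_C$ both equal the image of $\nu_B$ under $\hat t\mapsto-\hat t/w_*$, and that
$\bar\nu_A=\bar\nu_C$ away from the origin. In particular
\begin{equation}
(I_A,I_B,I_C)=\frac{h^2}{2+w_*^2}\,(1,w_*^2,1)+o(h^2).
\label{eq:moments}
\end{equation}

\paragraph*{The cubic terms cancel.} On inliers, $\K$ is unchanged by the reflection that exchanges A with C and negates all
offsets. Its cubic part therefore vanishes inside B and inside W. It also has opposite signs on the pairs AA and CC, on AB and CB,
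and on AW and CW. In each of these three cases the two limiting link measures agree away from the origin. Hence
$\mathcal R_0=o(h^3)$.

\subsection{Conclusion}

Substituting the constants gives, with rounded coefficients,
\[
\Lambda_A+w_*^2\Lambda_B+\Lambda_C=5.083\,(u_A+u_C)+10.554\,u_B+O(\eps).
\]
This linear form in $u$ is negative at each of $v_1,\dots,v_5$. Subtracting a multiple $O(\eps+h^2)$ of $(1,1,1)$ from $u$
removes the error in Eq.~\eqref{eq:cone}, and so puts $u$ in the cone spanned by the $v_i$. The form is therefore at most
$-c|u|+O(\eps+h^2)$. With Eqs.~\eqref{eq:master2} and~\eqref{eq:moments}, this gives
\begin{equation}
\mathcal E/h^2+|u|\le C\eps+o(h).
\label{eq:almost}
\end{equation}

It remains to bound $h$. For a core cluster $a$ in group $j$, the balance of torques reads
\[
k_a-m_jt_a=-M_j+\sum_{\text{inliers }b\in j}x_b(1-P_{ab})(t_b-t_a)+O\bigl(y_{j+2}(a)+h^2\bigr).
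\]
Squaring and integrating, we find
\begin{equation}
\int_{\rm core}(k_a-m_jt_a)^2\le C(\mathcal E+h^4)=o(h^2).
\label{eq:quant}
\end{equation}
For $a\in A$ we have $\mu\le\deg_a\le m_A+2m_W+k_a+y_C(a)$. Since $\mu_0=m_*+2d_*$, this gives
$-k_a\le O(\eps+|u|)+y_C(a)$. Integrate over the core clusters of A with $t_a<0$. The measure $\nu_A$ has mean zero and
positive variance, so by Eq.~\eqref{eq:quant} the left side integrates to at least $ch$. The last term integrates to
$o(h^2)$. Hence $h\le C(\eps+|u|)$, and Eq.~\eqref{eq:almost} improves to
\begin{equation}
h+|u|\le C\eps,\qquad \mathcal E\le C\eps h^2.
\label{eq:final}
\end{equation}

The first bound is (i). The second gives $Q(f)\le C\mathcal H\le C\eps^3$. The variance of $f$ is bounded below, so (ii) follows.

For (iii), integrate over the core clusters $a\in A$ and $b\in B$. Equations~\eqref{eq:square}, \eqref{eq:quant}
and~\eqref{eq:final} give
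\[
\iint(1-P_{ab})(k_b+w_*k_a)^2\le C\eps h^2 .
\]
Equation~\eqref{eq:quant} and the first marginal of $\bar\nu_A$ give $\iint(1-P_{ab})k_a^2\ge ch^2$. So some core pair has
$k_a\ne0$ and $(k_b+w_*k_a)^2\le C\eps k_a^2$. By Eq.~\eqref{eq:k}, $|k_a|\le(C_0+1)h\le C\eps$. This proves (iii) and
completes the proof of Theorem~\ref{thm:rigid}. \qed

\end{document}
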